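# Traffic Equilibrium: Deciding Whether Link Flows and Path Flows Give the Same Solutions Is $\Pi_2^p$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fixed-demand traffic equilibrium problem can be posed over link flows or over flows on simple paths. Hagstrom and Tseng gave sufficient conditions for the two formulations to have the same solutions. We show that, unless the polynomial hierarchy collapses, no necessary and sufficient condition can be tested in polynomial time, even with an NP oracle. The question is $\Pi_2^p$-complete for one origin/destination pair and the separable, nonnegative, monotone costs $\max\{0,x_e-u_e\}$. The underlying result is that deciding whether every maximum flow in a directed network is a sum of flows on simple paths is $\Pi_2^p$-complete. For monotone costs that are affine, symmetric and nonnegative around cycles, one linear program decides whether the formulations agree. Dropping any one of these three properties makes the question $\Pi_2^p$-hard. With two origin/destination pairs and the separable costs above, it is coNP-complete on networks whose only directed cycle is one two-way street.

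# 1 Introduction

A traffic equilibrium may be sought among all flows that satisfy conservation, or only among those that travelers on simple paths can produce. This paper asks how hard it is to tell whether the choice matters.

Consider a directed network with $n$ arcs and node-arc incidence matrix $\mathbf A$. Commodity $j=1,\dots,q$ has demand $d_j>0$ from an origin $s_j$ to a destination $t_j$ reachable from it, and $\mathbf b^j$ is the corresponding supply vector. The link-flow feasible set is

$$L=\Big\{\sum_j \mathbf x^j \;\Big|\; \mathbf A\mathbf x^j=\mathbf b^j,\ \mathbf x^j\ge \mathbf 0\Big\}.$$

The path-flow feasible set $P\subseteq L$ consists of the total arc flows obtained by spreading each $d_j$ over simple paths from $s_j$ to $t_j$. Given arc costs $\mathbf F:\Re^n_+\to\Re^n$, the link-flow problem (LVI) and the path-flow problem (PVI) have solution sets

$$L^*=\{\mathbf x\in L\mid \mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\ \ \forall\,\mathbf y\in L\},$$

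$$P^*=\{\mathbf x\in P\mid \mathbf F(\mathbf x)\cdot(\mathbf y-\mathbf x)\ge0\ \ \forall\,\mathbf y\in P\}.$$

We call $\mathbf F$ *symmetric* if it is a gradient, and *monotone* if $(\mathbf F(\mathbf x)-\mathbf F(\mathbf y))\cdot(\mathbf x-\mathbf y)\ge0$ for all $\mathbf x,\mathbf y$. It is *cycle-wise nonnegative* if every directed cycle has nonnegative cost at every $\mathbf x\in L$. A flow in $L$ is *strongly acyclic* if, however it is split into commodity flows, no commodity uses all arcs of a directed cycle.

Patriksson [11] discusses the two formulations for separable costs, and Hagstrom and Tseng [6] compare them in general. They prove that $P^*\subseteq L^*$ when $\mathbf F$ is cycle-wise nonnegative. Equality holds if all cycle costs are positive, and in particular if the network is acyclic. Equality also holds if $\mathbf F$ is cycle-wise nonnegative and strictly monotone. An example of theirs shows that it can fail for nonnegative monotone costs. One would like to close the gap with an exact criterion.

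Two known hardness results are close to this question. Separating a given flow from $P$ is NP-hard, by the hardness of longest paths and the equivalence of optimization and separation [5]. Deciding whether a polyhedron given by inequalities lies in one given by generators is coNP-complete [2]. Decompositions of a single flow in a network with cycles are studied in [1]. We know of no earlier classification of the question whether $L^*=P^*$.

Hardness for a single flow does not transfer directly. For nonnegative, continuous, monotone costs, a solution of LVI remains a solution when a circulation is removed and the flow stays feasible [6, proof of Thm. 3.5]. A reduction must therefore arrange that, in its positive instances, *every* such remainder decomposes into simple paths. Yet removing a cycle can destroy the long path on which a decomposition relied. Our construction turns any such removal into spare room throughout the network, and this room lets short paths replace the long ones that were lost.

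Section 2 collects preliminary facts. Section 3 proves the main result on maximum flows. Section 4 applies it to three classes of monotone costs and gives two polynomial-time tests. Section 5 treats a single two-way street, and Section 6 summarizes. Vectors are in bold, and $y^+=\max\{0,y\}$ for a number $y$.

# 2 Preliminary Results

We use three known facts.

- Every $\mathbf x\in L$ is a point of $P$ plus a nonnegative circulation. This is ordinary flow decomposition.
- If $\mathbf F$ is cycle-wise nonnegative, then $P^*\subseteq L^*$ [6, Thm. 3.1].
- A flow $\mathbf x\in L$ is strongly acyclic if and only if no other $\bar{\mathbf x}\in L$ satisfies $\bar{\mathbf x}\le\mathbf x$. This is Gallager's Decomposition Theorem [3], as restated in [6].

We consider three classes of continuous monotone costs with rational data.

**(a)** $F_e(\mathbf x)=(x_e-u_e)^+$ for each arc $e$.

**(b)** $\mathbf F(\mathbf x)=\mathbf M\mathbf x+\mathbf F^0$, where $\mathbf M$ is skew-symmetric and $\mathbf F$ is promised to be cycle-wise nonnegative.

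**(c)** $\mathbf F(\mathbf x)=\mathbf M\mathbf x+\mathbf F^0$, where $\mathbf M$ is symmetric and positive semidefinite.

**Lemma 2.1** *In each class, $L^*=P^*$ if and only if $\emptyset\ne L^*\subseteq P$.*

*Proof:* Since $P$ is nonempty, compact and convex, $P^*\neq\emptyset$ [7, Thm. 3.1]. This gives necessity. Conversely, $L^*\subseteq P$ implies $L^*\subseteq P^*$. In classes (a) and (b), the reverse inclusion follows from cycle-wise nonnegativity. In class (c), $L^*$ and $P^*$ are the minimizers of one convex function over $L$ and over $P$. The two minima agree when $\emptyset\ne L^*\subseteq P$. ∎

**Lemma 2.2** *In each class, deciding whether $L^*=P^*$ is in $\Pi_2^p$.*

*Proof:* Describe $L^*$ by commodity flows, node potentials and complementary slackness. Fix which member of each complementary pair vanishes and, in class (a), the sign of each $x_e-u_e$. This writes $L^*$ as a finite union of projections of polyhedra with descriptions of polynomial size. Each piece is generated by points and rays of polynomial size [12, Thm. 10.2].

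It follows that nonemptiness of $L^*$ is in NP. Also, $P$ is convex and lies in $[0,\sum_jd_j]^n$, so if $L^*\not\subseteq P$, some point of polynomial size lies in $L^*\setminus P$. Membership in $L^*$ can be tested by linear programming. Membership in $P$ is certified by at most $n+q$ paths. The claim now follows from Lemma 2.1. ∎

A *choice graph* is a simple directed graph $G$ on nodes $1,\dots,N$ with some designated *choice pairs* of arcs. The two arcs of a pair have the same tail, different pairs have different tails, and all arcs in pairs have distinct heads. We also require that no arc goes from $j+1$ to $j$, with indices taken modulo $N$. A *selection* deletes one arc of each pair. We call $G$ *robust* if every selection leaves a Hamiltonian path. The next lemma is a variant of the dynamic Hamiltonian circuit problem of Ko and Lin [8].

**Lemma 2.3** *Deciding whether a choice graph is robust is $\Pi_2^p$-hard.*

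*Proof:* Deciding $\forall\mathbf y\,\exists\mathbf z\,\varphi(\mathbf y,\mathbf z)$ for a 3-CNF formula $\varphi$ is $\Pi_2^p$-complete [14]. The textbook reduction [13, Thm. 7.46] turns $\varphi$ into a loopless directed graph in which each variable has its own node with two outgoing arcs, labeled true and false. These arcs have distinct heads. An assignment satisfies $\varphi$ if and only if some Hamiltonian path uses the arcs with the corresponding labels. The endpoints of such a path are forced, since the graph has a source and a sink.

Take the labeled arcs of the variables $\mathbf y$ as choice pairs. Then replace each node $i$ by an arc from node $2i-1$, which receives its incoming arcs, to node $2i$, which emits its outgoing arcs. This preserves Hamiltonian paths and meets the numbering requirement. ∎

The *ring network* has an origin $s$, a destination $t$, and $r$ *stations* in cyclic order. Station $v$ consists of two nodes $v^-,v^+$ and the *station arc* $(v^-,v^+)$. For each $v$ there are also arcs $(s,v^-)$ and $(v^+,t)$ and a *connector* $(v^+,(v+1)^-)$.

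**Lemma 2.4** *A nonnegative $s$–$t$ flow of value $d$ in the ring network is a sum of flows on simple paths if every station arc carries at most $d$.*

*Proof:* Such flows form a rational polyhedral cone, so we may assume that the flow is integral and that $d>0$. Decompose it into $d$ walks from $s$ to $t$, splicing any leftover turns of the ring into one of them. Choose the decomposition that minimizes the sum of the squared numbers of stations visited, counted with multiplicity.

Suppose that one walk visits a station twice. Then another walk avoids that station. Unroll the ring so that these walks are integer intervals $[i,j]$ and $[i',j']$ with $i<i'\le j'<j$. Replacing them by $[i,j']$ and $[i',j]$ preserves the flow and lowers the sum by $2(i'-i)(j-j')$, a contradiction. ∎

# 3 Relationship Between Maximum Flows and Path Flows

Fix a choice graph $G$, and put $r=3N+2$ and $\varepsilon=1/(100r^3)$. We construct a one-commodity network whose maximum flows all lie in $P$ exactly when $G$ is robust.

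**The network.** Start from the ring network with stations

$$a_0,b_0,\ a_1,b_1,c_1,\ \dots,\ a_N,b_N,c_N$$

in this cyclic order, and add the following.

- A node $g$, with arcs $(s,g)$ and $(g,t)$, and arcs $(v^-,g)$ and $(g,v^+)$ for every station $v$.
- A node $h$, with arcs $(s,h)$ and $(h,t)$, and $r$ *spokes*: $(a_i^+,h)$ and $(b_i^+,h)$ for $0\le i\le N$, and $(h,c_i^-)$ for $1\le i\le N$. The *main spokes* are $(b_1^+,h)$ and $(h,c_1^-)$.
- *Chords*, where $v\Rightarrow v'$ denotes the arc $(v^+,v'^-)$. The *ordinary* chords are $c_i\Rightarrow b_i$ and $b_i\Rightarrow a_i$ for $1\le i\le N$, and $a_i\Rightarrow c_j$ for each arc $(i,j)$ of $G$. The *critical* chord is $b_0\Rightarrow a_0$.

For a choice pair $(i,j),(i,j')$, the two chords share a first arc $(a_i^+,o_i)$ to a new node $o_i$ and continue along $(o_i,c_j^-)$ and $(o_i,c_{j'}^-)$. The flow on such a chord means the flow on its second arc.

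A simple $s$–$t$ path *misses* $v$ if it does not use the station arc of $v$. It is *full* if it misses no station. A path using $(v^-,g)$ or $(g,v^+)$ misses $v$, so full paths avoid $g$.

Each triple $a_i,b_i,c_i$ can be traversed forward or backward. Using two traversal modes to hide a hard Hamiltonian instance behind a known tour is an idea of Papadimitriou and Steiglitz [10].

**Lemma 3.1** *Fix a selection and delete the corresponding chords. A full path through the critical chord exists if and only if the selection leaves a Hamiltonian path in $G$.*

*Proof:* A Hamiltonian path $i_1,\dots,i_N$ gives the full path

$$s,\ b_0,a_0,\ h,\ c_{i_1},b_{i_1},a_{i_1},\ \dots,\ c_{i_N},b_{i_N},a_{i_N},\ t. \tag{1}$$

Conversely, take a full path through $b_0\Rightarrow a_0$. Station $b_0$ can be entered only from $s$ or $a_0$, so the path starts there. Station $a_1$ can be entered only from $s$, $b_0$ or $b_1$, so it is entered from $b_1$. Station $b_1$ can be entered only from $s$, $a_1$ or $c_1$, so it is entered from $c_1$. Then $c_1$ cannot lead to $a_2$, and the argument repeats. Thus every triple is traversed in the order $c_i,b_i,a_i$.

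From $a_0$ the path must go to $h$. After that it can pass between triples only along chords $a_i\Rightarrow c_j$. It therefore has the form (1). ∎

**Some paths.** Write $[v,v']$ for the stations from $v$ to $v'$ in cyclic order. Each spoke or ordinary chord $e$ has the following full path $\pi_e$ through it, with the endpoints $s$ and $t$ omitted.

| $e$ | $\pi_e$ |
|---|---|
| $(v^+,h)$ | $[v+1,v],\ h$ |
| $(h,c_j^-)$ | $h,\ [c_j,b_j]$ |
| $b_i\Rightarrow a_i$ | $b_i,\ a_i,\ h,\ [c_i,a_i-1]$ |
| $c_i\Rightarrow b_i$ | $[c_i+1,a_i],\ h,\ c_i,\ b_i$ |
| $a_i\Rightarrow c_j$ | $[b_i,b_j],\ h,\ [c_{j+1},a_i],\ [c_j,b_{j+1}]$ |

In the last row, $j+1$ is taken modulo $N$ in $\{1,\dots,N\}$, and we use $i\notin\{j,j+1\}$. The path of a spoke contains no chord and no other spoke. The path of a chord contains two spokes and no other chord.

Let $\pi_0$ be the full path $[a_1,b_1],h,[c_1,b_0]$, which uses both main spokes. The *short path* of a chord $v\Rightarrow v'$ is $s,v,v',t$.

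We also need three kinds of paths through $g$.

- $\Gamma(v,v')$ runs from $s$ through the stations outside $[v,v']$ in cyclic order, and then through $v^-,g,v'^+,t$. It misses exactly the stations of $[v,v']$.
- $\Gamma(v,t)$ is $s,[v+1,v-1],v^-,g,t$. It misses only $v$.
- $\Gamma(s,v)$ is $s,g,v^+,[v+1,v-1],t$. It misses only $v$.

**The capacities.** Let $\mathbf X$ be the following weighted sum of unit flows, and let $d$ be the total weight.

| Unit flow | Weight |
|---|---|
| the path $[v,v-1]$, for each station $v$ | $1/\varepsilon$ |
| $\Gamma(v,v)$, for each $v$ | $4r-1$ |
| $\Gamma(v,t)$ and $\Gamma(s,v)$, for each $v$ | $1$ |
| $\pi_0$ | $\varepsilon$ |
| $\pi_e$, for each main spoke $e$ | $\varepsilon^2$ |
| $\pi_e$, for each other spoke $e$ | $\varepsilon^3$ |
| $\pi_e$, for each ordinary chord $e$ | $\varepsilon^4$ |
| the path $[a_1,c_N]$ plus the cycle $a_0,b_0\Rightarrow a_0$ | $\varepsilon^5$ |

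Every station arc then carries $d-4r-1$. The arcs $(v^-,g)$ and $(g,v^+)$ carry $4r$, and the arcs $(s,g)$ and $(g,t)$ carry $r$.

Set $\mathbf u=\mathbf X$, except that the capacities of $(o_i,c_j^-)$ and $(h,c_j^-)$ are raised by $\varepsilon^4$ for each arc $(i,j)$ in a choice pair. With demand $d$, let

$$Q=\{\mathbf x\in L\mid \mathbf x\le\mathbf u\}.$$

The arcs leaving $s$ have total capacity $d$, as do those entering $t$. Thus $Q$ is the set of maximum flows, and each of them saturates all these arcs.

There are fewer than $r^2/2$ ordinary chords, so the table gives the following bounds.

- The capacities of $(s,h)$ and $(h,t)$ lie between $\varepsilon^2$ and $2\varepsilon^2$.
- The spokes other than the main ones have total capacity at most $r\varepsilon^3\le\varepsilon^2$.
- All chord arcs and arcs at $h$ together have capacity at most $3\varepsilon$.
- No capacity exceeds $d$.

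**Lemma 3.2** *If $G$ is not robust, then $Q\not\subseteq P$.*

*Proof:* Take a selection that leaves no Hamiltonian path. For each pair, with $(i,j)$ kept and $(i,j')$ deleted, modify $\mathbf X$ as follows. Add $\varepsilon^4$ on $(o_i,c_j^-)$ and $(h,c_{j'}^-)$, and subtract $\varepsilon^4$ on $(o_i,c_{j'}^-)$ and $(h,c_j^-)$. The result $\mathbf x$ lies in $Q$ and vanishes on the deleted chords.

Define the *score* of a flow as its total on the station arcs plus its inflow at $g$. Every unit flow in the table has score $r$, so $\mathbf x$ has score $rd$. A simple path has score at most $r$, because a path through $g$ misses a station. If $\mathbf x\in P$, every path in its decomposition therefore has score $r$. One of these paths contains the critical chord.

Suppose this path passes through $g$. Then it misses just one station $v$, and it contains $v^-,g,v^+$ or $s,g,v^+$ or $v^-,g,t$. In the first case, replace this piece by the station arc. In the second case, $v^-$ is not on the path, since neither of its outgoing arcs is, and we replace $g$ by $v^-$. In the third case, we similarly replace $g$ by $v^+$.

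In every case we have a full path through the critical chord that avoids the deleted chords. This contradicts Lemma 3.1. ∎

For the converse, fix any $\mathbf x\in Q$ and put $\mathbf w=\mathbf X-\mathbf x$. This is a circulation that vanishes on the arcs at $s$ and $t$. It is nonnegative except on the raised arcs, where it is at least $-\varepsilon^4$. Write $w_v$ for its value on the station arc of $v$, and define

$$\delta(v^-)=w_v+w(v^-,g),\qquad \delta(v^+)=w_v+w(g,v^+).$$

These nonnegative numbers are the amounts of $\mathbf w$ passing through $v^-$ and $v^+$. By conservation at $g$, we may set

$$\lambda=\sum_v\delta(v^-)=\sum_v\delta(v^+),\qquad \eta=\min\{1/2,\ \lambda/r\}.$$

No raised arc leaves a node $v^+$, and at most two enter a node $v^-$. Hence

$$x_e\ge X_e-\lambda\ \text{ if $e$ leaves some } v^+,\qquad x_e\ge X_e-\lambda-\varepsilon^4\ \text{ if $e$ is a spoke.} \tag{2}$$

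Both $\delta(v^+)$ and $\delta((v+1)^-)$ equal the value of $\mathbf w$ on the connector between them, plus contributions from chords and spokes. Therefore

$$\sum_v\big|\delta(v^+)-\delta((v+1)^-)\big|\le 6\varepsilon\le 1/2. \tag{3}$$

Finally, put $\alpha_v=x(v^-,g)$ and $\beta_v=x(g,v^+)$, and define the *slack* of $v$ by $\sigma_v=d-x(v^-,v^+)$. Then

$$\sigma_v=4r+1+w_v=1+\alpha_v+\delta(v^-)=1+\beta_v+\delta(v^+). \tag{4}$$

A family of weighted simple $s$–$t$ paths *covers* a set of arcs if its total flow equals $\mathbf x$ on each of them. Lemma 3.3 bounds the slack needed to cover the chords and the arcs at $h$. Lemma 3.4 shows that this much slack can be made available at every station.

**Lemma 3.3** *If $G$ is robust, the chords and the arcs at $h$ can be covered by paths avoiding $g$, so that the paths that are not full have total weight at most $\eta$.*

*Proof:* We proceed in four steps, each time subtracting the chosen paths from the flow still to be covered.

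*Step 1: the critical chord.* Its flow is at most $\varepsilon^5$. Suppose $\lambda\le\varepsilon^4/2$. By (2), every spoke carries at least $\varepsilon^4/2$. So does every ordinary chord outside the choice pairs, and at least one chord of each pair. Since $G$ is robust, Lemma 3.1 supplies a path of the form (1) whose spokes and ordinary chords are among these. Cover the critical chord with it.

If instead $\lambda>\varepsilon^4/2$, use the short path. Its weight is at most $\varepsilon^5\le2\varepsilon\lambda$.

*Step 2: the ordinary chords.* Their total flow is at most $r^2\varepsilon^4$. If $\lambda\le\varepsilon^3/4$, then by (2) every spoke initially carries at least $\varepsilon^3/2\ge r^2\varepsilon^4+\varepsilon^5$. We can then cover each chord $e$ with $\pi_e$.

Otherwise use the short paths. Their total weight is at most $r^2\varepsilon^4\le4r^2\varepsilon\lambda$.

*Step 3: the spokes other than the main ones.* Cover each such $e$ with $\pi_e$. This takes at most $\varepsilon^2$ from each of $(s,h)$ and $(h,t)$. These two arcs are saturated and have not been used so far, so they carry enough.

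*Step 4: the remaining arcs at $h$.* Let $\xi_s,\xi_t,\xi_b,\xi_c$ be the flows left on $(s,h)$, $(h,t)$, $(b_1^+,h)$, $(h,c_1^-)$, respectively. Then $\xi_s+\xi_b=\xi_t+\xi_c$ and $\xi_s\le2\varepsilon^2$. With $\theta=(\xi_s-\xi_c)^+$, the following nonnegative weights cover all four arcs:

- $\theta$ on the path $s,h,t$;
- $\xi_s-\theta$ on $\pi_{(h,c_1^-)}$;
- $\xi_t-\theta$ on $\pi_{(b_1^+,h)}$;
- $\xi_c-\xi_s+\theta$ on $\pi_0$.

Only the first of these paths is not full. If $\lambda\le\varepsilon/2$, then (2) gives $\xi_c\ge\varepsilon/2-(r^2+2)\varepsilon^4\ge2\varepsilon^2$, so $\theta=0$. Otherwise $\theta\le2\varepsilon^2\le4\varepsilon\lambda$.

Over the four steps, the paths that are not full have weight at most

$$\min\{3\varepsilon^2,\ (4r^2+6)\varepsilon\lambda\}\le\eta.\qquad ∎$$

**Lemma 3.4** *The arcs at $g$ can be covered by the paths $\Gamma$ and the path $s,g,t$, so that each station $v$ is missed by total weight at most $\sigma_v-\eta$.*

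*Proof:* By (4), $\alpha_v-\beta_v=\delta(v^+)-\delta(v^-)$, and these differences sum to zero. Put

$$V=\sum_v(\alpha_v-\beta_v)^+=\sum_v(\beta_v-\alpha_v)^+.$$

*Case 1: $V\ge r$.* Let $D_v$ be the sum of $\alpha-\beta$ over the stations that precede $v$ in one turn of the ring starting at $v_0$. Choose $v_0$ so that every $D_v$ is nonnegative. Telescoping and using (3) gives

$$D_v\le\delta(v^-)-\delta(v_0^-)+1/2\le\delta(v^-)+1/2.$$

Go once around the ring from $v_0$. At station $v'$, match the flow $\beta_{v'}$ with unmatched flow on arcs $(v^-,g)$ for $v\in[v_0,v']$. Enough is available because $D_{v'+1}\ge0$. Put each matched amount on $\Gamma(v,v')$. By (4), station $v$ is then missed by weight $D_v+\alpha_v\le\sigma_v-1/2$.

The paths $\Gamma(v,v')$ with $v\ne v'$ have total weight at least $V\ge r$. Remove weight $r$ from them, and put each amount removed from $\Gamma(v,v')$ on both $\Gamma(v,t)$ and $\Gamma(s,v')$. This also covers $(s,g)$ and $(g,t)$, and no station is missed by more weight than before.

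*Case 2: $V<r$.* Put weight $\min\{\alpha_v,\beta_v\}$ on $\Gamma(v,v)$, weight $(\alpha_v-\beta_v)^+$ on $\Gamma(v,t)$, and weight $(\beta_v-\alpha_v)^+$ on $\Gamma(s,v)$. This leaves $r-V$ uncovered on each of $(s,g)$ and $(g,t)$. Station $v$ is missed by weight $\max\{\alpha_v,\beta_v\}$. By (4), its unused slack is

$$R_v=1+\min\{\delta(v^-),\delta(v^+)\},\qquad\text{and hence}\qquad\sum_vR_v=r+\lambda-V.$$

If every $R_v\ge r+1$, put weight $r-V$ on $s,g,t$, and we are done.

Otherwise $\delta<r$ at some node. During one turn of the ring, the increases of $\delta$ total at most $V+1/2$, by (3). Hence $\delta\le3r$ everywhere, and (4) gives $\alpha_v,\beta_v\ge r$ for all $v$.

We have $R_v\ge\eta$ and $\sum_v(R_v-\eta)\ge r-V$. So we can choose $\theta_v\in[0,R_v-\eta]$ with $\sum_v\theta_v=r-V$. Remove weight $\theta_v\le r$ from $\Gamma(v,v)$ and put it on both $\Gamma(v,t)$ and $\Gamma(s,v)$. This completes the cover and raises the weight missing $v$ by $\theta_v$. ∎

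**Lemma 3.5** *If $G$ is robust, then $Q\subseteq P$.*

*Proof:* We first find a cover of all arcs outside the ring network with two properties:

(i) its flow on each connector is at most that of $\mathbf x$;

(ii) each station $v$ is missed by weight at most $\sigma_v$.

Every path that we use contains an arc outside the ring network. The total weight $W$ of the cover is therefore at most $4r^2+r+3\varepsilon\le5r^2$.

If every connector carries at least $5r^2$, combine Lemmas 3.3 and 3.4.

Suppose instead that some connector carries less than $5r^2$. Under $\mathbf X$ it carries at least $100r^3$, so $\delta\ge100r^3-5r^2$ at its tail. Across a station, $\delta$ changes by at most $4r$. Together with (3) and (4), this gives $\sigma_v\ge100r^3-9r^2-1/2\ge5r^2$ for every $v$, so (ii) is automatic.

To obtain (i), cover the chords with their short paths. At $g$ and at $h$, match inflow to outflow arbitrarily, and extend each matched pair of arcs to a simple $s$–$t$ path without connectors. This is possible at $h$ because no station has both a spoke into $h$ and a spoke out of $h$.

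In either case, subtract the cover from $\mathbf x$. The remainder is a flow of value $d-W$ in the ring network. It is nonnegative on the connectors by (i). It is nonnegative on the arcs at $s$ and $t$, which carried at least $1/\varepsilon>W$. By conservation it is then nonnegative on the station arcs. By (ii), the station arc of $v$ now carries at most

$$(d-\sigma_v)-(W-\sigma_v)=d-W.$$

Lemma 2.4 decomposes the remainder into simple paths, so $\mathbf x\in P$. ∎

**Theorem 3.6** *Deciding whether every maximum $s$–$t$ flow in a capacitated directed network is a sum of flows on simple $s$–$t$ paths is $\Pi_2^p$-complete. This holds even for integer capacities bounded by a polynomial in the number of nodes.*

*Proof:* Hardness follows from Lemmas 2.3, 3.2 and 3.5. Multiplying all capacities by $(100r^3)^5$ makes them polynomially bounded integers. For membership, take the maximum flow value as the demand and use the costs of class (a). Then $L^*$ is the set of maximum flows, and Lemmas 2.1 and 2.2 apply. ∎

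# 4 Comparing the Two Formulations Under Monotone Costs

**Theorem 4.1** *In each of the classes (a), (b) and (c), deciding whether $L^*=P^*$ is $\Pi_2^p$-complete, even with one commodity.*

Membership is Lemma 2.2. Sections 4.1–4.3 prove hardness from the network of Section 3. In each case we show that $L^*\neq\emptyset$, and that $L^*\subseteq P$ exactly when $Q$ consists of path flows. Lemma 2.1 then finishes the proof.

## 4.1 F is Symmetric and Nonnegative, not Affine

Let $F_e(\mathbf x)=(x_e-u_e)^+$. Then $L^*$ is the set of minimizers over $L$ of $\frac12\sum_e((x_e-u_e)^+)^2$, which is $Q$.

## 4.2 F is Affine and Cycle-Wise Nonnegative, not Symmetric

For each arc $e$, create two parallel arcs $e'$ and $e''$. Place these pairs in series ahead of $s$, and move the origin to the start of the series. If $z_e$ denotes the flow on $e'$, the new feasible sets are the old ones multiplied by the box $[0,d]^n$, where $n$ counts the old arcs. Let

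$$F_e=z_e,\qquad F_{e'}=u_e-x_e,\qquad F_{e''}=0.$$

The matrix of this map is skew-symmetric. The new arcs lie on no cycle, so the costs are cycle-wise nonnegative.

The solutions of LVI are the saddle points of $\mathbf z\cdot(\mathbf x-\mathbf u)$, minimized in $\mathbf x$ and maximized in $\mathbf z$. For each $\mathbf x\in Q$, the pair $(\mathbf x,\mathbf 0)$ is a saddle point. The saddle value is therefore zero, which forces $\mathbf x\le\mathbf u$ at every saddle point. Thus $L^*$ projects onto $Q$.

## 4.3 F is Affine and Symmetric, not Cycle-Wise Nonnegative

On the same enlarged network, let $\mathbf F$ be the gradient of $\frac12\sum_e(x_e+z_e-u_e)^2$. Since $u_e\le d$, we get $L^*=\{(\mathbf x,\mathbf u-\mathbf x)\mid\mathbf x\in Q\}$. This completes the proof of Theorem 4.1. ∎

## 4.4 Two Questions that Remain Tractable

When all three properties hold, the argument behind [6, Thm. 3.5] yields an exact criterion.

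**Theorem 4.2** *Let $\mathbf F$ belong to class (c) and be cycle-wise nonnegative. Then $L^*=P^*$ if and only if there is no nonzero circulation $\mathbf z\ge\mathbf 0$ with $\mathbf M\mathbf z=\mathbf 0$ and $\mathbf F^0\cdot\mathbf z=0$. This can be tested by one linear program.*

*Proof:* We have $\emptyset\ne P^*\subseteq L^*$. If such a $\mathbf z$ exists, adding a positive multiple of it to a solution leaves $\frac12\mathbf x\cdot\mathbf M\mathbf x+\mathbf F^0\cdot\mathbf x$ unchanged. Then $L^*$ is unbounded, while $P^*$ is bounded.

Suppose no such $\mathbf z$ exists. Write $\mathbf x\in L^*$ as $\bar{\mathbf x}+\mathbf z$, with $\bar{\mathbf x}\in P$ and $\mathbf z\ge\mathbf 0$ a circulation. Then $\mathbf F(\mathbf x)\cdot\mathbf z\le0\le\mathbf F(\bar{\mathbf x})\cdot\mathbf z$. Subtracting gives $\mathbf z\cdot\mathbf M\mathbf z\le0$, so $\mathbf M\mathbf z=\mathbf 0$. The same two inequalities now give $\mathbf F^0\cdot\mathbf z=0$. Hence $\mathbf z=\mathbf 0$ and $\mathbf x\in P$, and Lemma 2.1 applies. ∎

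The sufficient conditions of [6] give more than $L^*=P^*$: they make every solution strongly acyclic. This stronger property is easy to recognize.

**Theorem 4.3** *In each of the classes (a), (b) and (c), one can decide in polynomial time whether every solution of LVI is strongly acyclic.*

*Proof:* In each class, $L^*$ is a projection of the optimal set of a convex quadratic program over $\mathbf x\in L$. In class (c), minimize $\frac12\mathbf x\cdot\mathbf M\mathbf x+\mathbf F^0\cdot\mathbf x$. In class (a), minimize $\|\mathbf z\|^2$ subject to $\mathbf z\ge\mathbf x-\mathbf u$. In class (b), minimize the duality gap $\mathbf F^0\cdot\mathbf x-\sum_j\mathbf b^j\cdot\mathbf y^j$ subject to $\mathbf A^T\mathbf y^j\le\mathbf F(\mathbf x)$ for all $j$. This last minimum is zero because $L^*\ne\emptyset$.

In polynomial time we can find an optimal point or learn that there is none [9]. In the latter case $L^*$ is empty. Otherwise, the optimal set consists of the feasible points at which the Hessian times the point and the linear term both take their values at the point found. This is a linear description of $L^*$.

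Now maximize $\mathbf 1\cdot(\mathbf x-\bar{\mathbf x})$ over $\mathbf x\in L^*$ and $\bar{\mathbf x}\in L$ with $\bar{\mathbf x}\le\mathbf x$. By the Decomposition Theorem, the optimum is zero exactly when every solution is strongly acyclic. ∎

# 5 Application to a Single Two-Way Street

The two formulations coincide on acyclic networks. The smallest departure from acyclicity already makes them hard to compare.

**Theorem 5.1** *For two commodities and costs of class (a), deciding whether $L^*=P^*$ is coNP-complete on networks whose only directed cycle consists of two opposite arcs.*

*Proof:* A simple path omits one of the two opposite arcs, and deleting either arc leaves an acyclic network. Splitting each commodity between these two acyclic networks describes $P$ by a linear system of polynomial size. The witness from the proof of Lemma 2.2 can thus be checked in polynomial time, which gives membership in coNP.

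For hardness, take a CNF formula with $p\ge1$ clauses containing only positive literals and $p'\ge1$ clauses containing only negative literals. Satisfiability of such formulas is NP-complete [4, problem LO2]. Create a node for each clause and each variable, and nodes $s_1,t_1,s_2,t_2,v,g,g'$. The demands are $d_1=1$ and $d_2=p+p'$. The arcs and the values $u_e$ are as follows.

- Value $1$: the arcs $(s_1,v)$, $(v,s_1)$ and $(s_1,t_1)$; arcs from $v$ to each positive clause; arcs from each positive clause to its variables; arcs from each variable to the negative clauses containing it; and arcs from each negative clause to $t_1$.
- Value $p$: the arcs $(s_2,v)$ and $(g',t_2)$, and arcs from each variable to $g'$.
- Value $p'$: the arcs $(s_2,g)$ and $(t_1,t_2)$, and arcs from $g$ to each variable.

Let $Q$ be the set of $\mathbf x$ with $\mathbf A\mathbf x=\mathbf b^1+\mathbf b^2$ and $\mathbf 0\le\mathbf x\le\mathbf u$. Every such flow saturates the arcs leaving $s_2$ and those entering $t_2$ or $t_1$. It therefore puts a common amount $\theta$ on the two opposite arcs, and it saturates the arcs from $v$ to the clauses. Assigning $(s_1,t_1)$ to commodity 1 and the rest to commodity 2 shows that $Q\subseteq L$.

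The polytope $Q$ has integral vertices. At an integral point, $\theta\in\{0,1\}$, and each clause picks the one variable with which it exchanges flow. Every combination of picks occurs with both values of $\theta$. In particular $Q\ne\emptyset$, so $L^*=Q$.

Consider an integral point. If $\theta=0$, its support is acyclic, so it lies in $P$. Suppose $\theta=1$. No simple path from $s_2$ uses $(s_1,v)$, so in a path decomposition commodity 1 must use this arc. It can then reach $t_1$ only through a variable picked by both a positive and a negative clause.

Conversely, if such a variable exists, route commodity 1 through it, and send one unit of commodity 2 along $s_2,v,s_1,t_1,t_2$. What remains is an acyclic flow of commodity 2, so the point lies in $P$.

Thus $Q\not\subseteq P$ exactly when the positive and negative clauses can pick disjoint sets of variables. This happens exactly when the formula is satisfiable. ∎

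# 6 Summary

We have determined the complexity of deciding whether the link-flow and path-flow formulations have the same solutions, for three classes of monotone costs. In each class the problem is $\Pi_2^p$-complete with a single origin/destination pair (Theorem 4.1). Unless the polynomial hierarchy collapses, the sufficient conditions of [6] therefore cannot be completed to an exact criterion that is testable in polynomial time. This remains so even if one is given a routine that decides whether any particular flow is a path flow.

An exact and efficient criterion does exist for monotone costs that are at once affine, symmetric and cycle-wise nonnegative (Theorem 4.2). In all three classes, there is also one for the stronger property that every link-flow solution is strongly acyclic (Theorem 4.3).

The hard instances with nonnegative costs rely on cycles of zero cost, as they must by [6, Thm. 3.3]. Our results also concern exact equality only. The critical chord in Section 3 carries an inverse-polynomial fraction of the demand, and we have not shown hardness when the solution sets are promised either to coincide or to differ by a constant fraction of the demand. That question remains open, as does the case of planar networks.
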